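# STRONG CONVERGENCE OF NORMAL S-ITERATION FOR MONOTONE α-NONEXPANSIVE MAPPINGS CHARACTERIZES NORMAL CONES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a Hilbert space be ordered by a closed pointed convex cone, and let $0\le\alpha<1$. We prove that the normal S-iteration, started below a fixed point at a point $x_1\le Tx_1$, converges strongly for every monotone $\alpha$-nonexpansive self-mapping $T$ of a closed convex set if and only if the cone is normal. The main part is necessity. For every non-normal cone in $\ell^p(\Gamma)$, $1<p<\infty$, we construct an order-preserving nonexpansive mapping of the whole space whose Picard, Mann, Ishikawa and normal S-iterates from such a point stay away from its only fixed point, for all control sequences in $[0,1]$. We also show that, for monotone $(\alpha,\beta)$-nonexpansive mappings in Hilbert spaces with distinct $\alpha,\beta\in[0,1)$ and controls bounded away from $0$ and $1$, normality is not necessary.

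**KEYWORDS:** Ordered Banach space; normal cone; monotone $(\alpha,\beta)$-nonexpansive mapping; normal S-iteration; strong convergence.

**AMS Subject Classification:** 47H07; 47H09; 47J26; 46B40.

## 1. Introduction

Let $E$ be a real Banach space ordered by a closed pointed convex cone $P$, let $K\subset E$ be nonempty, closed and convex, and let $\alpha,\beta\in[0,1)$. A mapping $T:K\to K$ is *monotone* if it preserves the order. It is *monotone $(\alpha,\beta)$-nonexpansive* if, in addition,
$$\|Tx-Ty\|^2\le\alpha\|Tx-y\|^2+\beta\|Ty-x\|^2+(1-\alpha-\beta)\|x-y\|^2 \tag{1.1}$$
whenever $x\le y$. The case $\beta=\alpha$ gives the monotone $\alpha$-nonexpansive mappings, and $\alpha=\beta=0$ gives the monotone nonexpansive ones. Sahu's *normal S-iteration* [14] is
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=Ty_n,\qquad s_n\in[0,1]. \tag{1.2}$$

In 2015, Bin Dehaish and Khamsi [2] studied weak convergence of Mann's iteration for monotone nonexpansive mappings. In 2016, Song and Chen [16] obtained strong convergence of bounded increasing positive Picard orbits of monotone $\alpha$-nonexpansive mappings, in uniformly convex spaces with a monotone norm.

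In 2017, Muangchoo-in, Thongtha, Kumam and Cho [13] introduced the class (1.1). In 2020, Muangchoo-in, Kumam, Yao and Wen [12] studied (1.2) for this class in uniformly convex spaces. Their weak convergence theorem assumes Opial's condition, and their strong convergence theorems assume that $K$ is compact. In 2021, Shukla and Wiśnicki [15] proved weak convergence theorems for monotone nonexpansive mappings without Opial's condition.

Without an order, strong convergence can fail. This was shown by Genel and Lindenstrauss [7] and by Hundal [8]; see Bauschke and Tung [1] for recent examples involving Cesàro means. Krengel and Lin [10] found order-preserving $L^1$-nonexpansive operators whose Cesàro means do not converge strongly. These examples do not decide what happens to an *increasing* iteration of a nonexpansive mapping that preserves a *prescribed* order.

We therefore ask: **for which cones can compactness be dropped from the strong convergence theorems of [12]?** Normal cones qualify, by a classical argument. Our main result is that, in a Hilbert space and for $\alpha=\beta$, no other cone does (Theorem 3.5). The same holds in $\ell^p(\Gamma)$, $1<p<\infty$, for $\alpha=\beta=0$. We know of no earlier counterexample of this kind even for one cone. Finally, we exhibit a cone in $\ell^2$ for which strong convergence is guaranteed exactly when $\alpha\ne\beta$.

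## 2. Preliminaries

We write $x\le y$ when $y-x\in P$. The cone is *normal* if there is a constant $N$ such that $0\le x\le y$ implies $\|x\|\le N\|y\|$. The cone of positive continuous linear functionals is $P^*$. We denote the fixed point set by $F(T)$ and put $F_\ge(T)=\{z\in F(T):x_1\le z\}$.

**Definition 2.1.** The pair $(E,P)$ has *property $S(\alpha,\beta)$* if (1.2) converges strongly to a fixed point whenever $K$ is closed and convex, $T:K\to K$ is monotone $(\alpha,\beta)$-nonexpansive, and
$$x_1\le Tx_1,\qquad F_\ge(T)\neq\emptyset,\qquad \liminf_n s_n(1-s_n)>0. \tag{2.1}$$

In a Hilbert space, these are the hypotheses of the weak convergence theorem [12, Theorem 3.4].

**Lemma 2.2** (cf. [12]). *Let $T:K\to K$ be monotone $(\alpha,\beta)$-nonexpansive, and let $\{x_n\}$ be given by (1.2) with $x_1\le Tx_1$.*

1. *$x_n\le y_n\le Tx_n\le x_{n+1}$ for all $n$.*
2. *If $x\le z\in F(T)$, then $\|Tx-z\|\le\|x-z\|$. For $z\in F_\ge(T)$, we have $x_n\le z$ and $\|x_{n+1}-z\|\le\|y_n-z\|\le\|x_n-z\|$.*
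3. *If $u_n\le z$, $u_n\to z$ and $Tu_n\to z$, then $Tz=z$.*

*Proof.* If $x_n\le Tx_n$, then $x_n\le y_n\le Tx_n\le Ty_n=x_{n+1}$, and so $x_{n+1}\le Tx_{n+1}$. This proves (1). Putting $y=z$ in (1.1) gives the first assertion of (2), and the rest follows by induction. For (3), apply (1.1) to $u_n\le z$ and pass to the limit to get $\|z-Tz\|^2\le\beta\|z-Tz\|^2$. □

**Lemma 2.3** (Espínola and Wiśnicki [5, Corollary 1]). *Let $D\subset E$ be weakly compact and let $\Phi:D\to D$ be monotone. If $x\in D$ and $x\le\Phi x$, then $\Phi$ has a fixed point $y\ge x$. The same holds with the order reversed.*

This is their result applied to the set $\{z\in D:z\ge x\}$.

**Lemma 2.4.** *Let $X$ be a finite-dimensional subspace of $\ell^p(\Gamma)$, $1<p<\infty$, and let $c>1$. There is a finite set $\Delta\subset\Gamma$ such that, for all $x\in X$ and all $y$ vanishing on $\Delta$,*
$$c^{-1}(\|x\|^p+\|y\|^p)^{1/p}\le\|x+y\|\le c\,(\|x\|^p+\|y\|^p)^{1/p}.$$

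*Proof.* Given $\eta>0$, compactness of the unit sphere of $X$ gives a finite $\Delta$ with $\|x-x1_\Delta\|\le\eta\|x\|$ on $X$. The vectors $x1_\Delta$ and $y$ have disjoint supports, so it suffices to take $\eta$ small. □

To treat several iterations together, we define *steps* built from a mapping $T:E\to E$. Put
$$\mathcal M_0=\{I\},\qquad \mathcal M_{q+1}=\operatorname{conv}\big(\mathcal M_q\cup\{TA:A\in\mathcal M_q\}\big).$$
We fix an expression for each step $A\in\mathcal M_q$ and attach to it a probability law on $\{0,\dots,q\}$. The law of $I$ is the point mass at $0$. Applying $T$ shifts the law by one, and a convex combination of steps receives the corresponding mixture. Let $m(A)$ be the mean of this law. The Picard, Mann, Ishikawa and normal S-iterations all have the form $x_{n+1}=A_nx_n$ with $A_n\in\mathcal M_2$.

The next lemma is a version of Chernoff's $\sqrt n$ estimate [3]; see [11] for its nonlinear form.

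**Lemma 2.5.** *Let $T:E\to E$ be nonexpansive, let $A_1,\dots,A_n\in\mathcal M_q$, and put $M=\sum_j m(A_j)$. For every $z\in E$ and every integer $i\ge0$,*
$$\|A_n\cdots A_1z-T^iz\|\le\big(|M-i|+\sqrt{qM}\big)\|z-Tz\|.$$

*Proof.* Put $r=\|z-Tz\|$. Say that a nonnegative integer-valued random variable $N$ *governs* $x$ if $\|x-T^iz\|\le r\,\mathbb E|N-i|$ for all $i\ge0$. The constant $0$ governs $z$.

If $N$ governs $x$, then $N+1$ governs $Tx$. For $i\geq1$ this follows from nonexpansiveness, and for $i=0$ from $\|Tx-z\|\le\|x-z\|+r$. Also, mixtures govern convex combinations.

Hence $A_n\cdots A_1z$ is governed by $\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent and have the laws of the $A_j$. This sum has mean $M$ and variance at most $\sum_j\mathbb E\xi_j^2\le qM$. □

## 3. Main Results

### 3.1. The case of a normal cone

This direction uses the classical Dini-type argument for normal cones, and we include it for completeness.

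**Theorem 3.1.** *Let $E$ be reflexive, let $P$ be normal, and let $T:K\to K$ be monotone $(\alpha,\beta)$-nonexpansive. Every bounded sequence (1.2) with $x_1\le Tx_1$ converges strongly to a fixed point. In particular, $(E,P)$ has property $S(\alpha,\beta)$.*

*Proof.* Let $z\in K$ be a weak cluster point of $\{x_n\}$. The sequence increases and $P$ is weakly closed, so $x_n\le z$ for all $n$.

Given $\varepsilon>0$, Mazur's theorem provides a convex combination $c$ of some $x_1,\dots,x_m$ with $\|z-c\|<\varepsilon$. For $n\ge m$ we have $c\le x_n\le Tx_n\le z$. Thus $\|z-x_n\|$ and $\|z-Tx_n\|$ are at most $N\varepsilon$, and Lemma 2.2(3) gives $Tz=z$. Under (2.1), boundedness follows from Lemma 2.2(2). □

### 3.2. The case of a non-normal cone

We first construct a nonexpansive mapping of a sequence space that transports mass strictly forward without loss. We then transfer it to $E$ so that each output direction is negligible in the order compared with the inputs on which it depends. One extra coordinate makes the resulting mapping monotone. The use of an extra coordinate to turn a contraction into an order-preserving mapping goes back to DeMarr [4].

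Let $\ell^p=\ell^p(\{0,1,2,\dots\})$, $1<p<\infty$. For a probability distribution $\nu$ on $\{1,2,\dots\}$, define $S:\ell^p\to\ell^p$ by
$$(Sh)_0=\frac{h_0}{2},\qquad (Sh)_n=\Big(\sum_{m=1}^{n-1}\nu(n-m)|h_m|^p\Big)^{1/p}\quad(n\ge1).$$
Minkowski's inequality gives
$$|(Sh)_n-(Sh')_n|^p\le\sum_{m=1}^{n-1}\nu(n-m)|h_m-h'_m|^p\qquad(n\ge1). \tag{3.1}$$
Summing over $n$ shows that $S$ is nonexpansive. For $p=2$, this is the familiar fact that Markov kernels contract the Hellinger distance.

For $k\ge1$, let $\mu_k$ be the $k$-fold convolution of $\nu$, and put
$$h^k=\big(0,\mu_k(1)^{1/p},\mu_k(2)^{1/p},\dots\big).$$
Then $\|h^k\|=1$, $Sh^k=h^{k+1}$, and $h^k$ is supported on $\{n\ge k\}$.

**Lemma 3.2.** *The distribution $\nu$ can be chosen so that $\|h^{k+1}-h^k\|\le B/k$ for all $k\ge2$, where $B$ depends only on $p$.*

*Proof.* Let $\sigma_k$ be the first time at which a simple symmetric random walk from $0$ reaches $k$. Let $\nu$ be the law of $(\sigma_1+1)/2$, the number of upward moves up to time $\sigma_1$. By the strong Markov property, $\mu_k$ is the law of $(\sigma_k+k)/2$. The first passage formula [6, Chapter III] gives
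$$\mu_k(n)=\mathbb P(\sigma_k=N)=\frac kN\binom Nn2^{-N},\qquad N=2n-k,\quad n\ge k.$$
For $n\ge k\ge2$, it follows that
$$\frac{\mu_{k+1}(n)}{\mu_k(n)}=\frac{k+1}{k}\cdot\frac{N-k}{N-1}=1+\frac1k-\frac{k^2-1}{k(N-1)}.$$
This ratio differs from $1$ by at most $(1+2k^2/N)/k$. Since $|t^{1/p}-1|\le|t-1|$ for $t\ge0$, we obtain
$$\|h^{k+1}-h^k\|^p\le k^{-p}\,\mathbb E\big(1+2k^2/\sigma_k\big)^p.$$
Hoeffding's maximal inequality gives $\mathbb P(\sigma_k\le t)\le e^{-k^2/(2t)}$ for $t>0$. Hence $\mathbb P(k^2/\sigma_k\ge u)\le e^{-u/2}$, and the expectation is bounded independently of $k$. □

We fix this $\nu$. The next lemma is the only place where non-normality is used.

**Lemma 3.3.** *Let $E=\ell^p(\Gamma)$, $1<p<\infty$, and suppose that $P$ is not normal. There are vectors $w_n\in E$, functionals $g_n\in E^*$ $(n\ge0)$ and constants $1=C_0\le C_1\le\cdots$ with the following properties.*

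1. *The operators $W:\ell^p\to E$ and $G:E\to\ell^p$, given by $Wh=\sum_nh_nw_n$ and $Gx=(g_n(x))_n$, have norm at most $1$.*
2. *$GW$ is diagonal, with positive entries $\lambda_n\in[1-2^{-n},1]$.*
3. *$|g_n(d)|\le C_ng_0(d)$ for all $d\in P$ and $n\geq0$.*
4. *$w_0\in P$, and $-\varepsilon_nw_0\le w_n\le\varepsilon_nw_0$ for $n\ge1$, where $\varepsilon_n=2^{-n-1}/C_{n-1}$.*

*Proof.* **Step 1: vectors that are small in the order.** For $i\ge1$, choose $0\le u_i\le v_i$ with $\|u_i\|=1$ and $\|v_i\|\le4^{-i}$. Put $e=\sum_i2^iv_i$ and $Y=\operatorname{span}\{u_i\}$. Then $\|e\|\le1$ and $0\le u_i\le2^{-i}e$. Every weak cluster point of $\{u_i\}$ lies in $P\cap(-P)$, so $u_i\rightharpoonup0$.

We claim that, for every bounded linear $\Psi:E\to\mathbb R^l$ and every $\varepsilon>0$, there is $w\in Y$ with
$$\|w\|=1,\qquad \Psi w=0,\qquad -\varepsilon e\le w\le\varepsilon e. \tag{3.2}$$
Choose finitely many $u_j$ whose images form a basis of $\Psi(Y)$. Let $u_i'$ be the linear combination of them with $\Psi u_i'=\Psi u_i$. Its coefficients tend to $0$, because $\Psi u_i\to0$. Therefore $(u_i-u_i')/\|u_i-u_i'\|$ satisfies (3.2) for large $i$.

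**Step 2: functionals that are bounded in the order.** Let $\Gamma_0\subset\Gamma$ be a countable set containing the supports of $e$ and of all $u_i$. Let $p'$ be the conjugate exponent.

A vector annihilated by $P^*$ lies in $P\cap(-P)=\{0\}$. By reflexivity, $P^*-P^*$ is norm dense in $E^*$. We may therefore choose unit functionals $\varphi_i\in P^*$ $(i\ge1)$ whose linear span $V$ satisfies $\overline V\supset\ell^{p'}(\Gamma_0)$.

Put $c_n=\exp(2^{-n-3})$, so that $\prod_{m\ge n}c_m=c_n^2$. Define
$$w_0=c_0^{-2}e,\qquad g_0=c_0^{-2}\sum_i2^{-i}\varphi_i.$$
For each $g\in V$ there is a constant $C$ with $|g|\le Cg_0$ on $P$.

**Step 3: induction.** Suppose that the objects with indices below $n$ have been chosen. Apply Lemma 2.4 in $E^*$ to $\operatorname{span}\{g_0,\dots,g_{n-1}\}$ and $c_n$, obtaining a finite set $\Delta$. Let $X\subset E$ be spanned by $w_0,\dots,w_{n-1}$ and the coordinate vectors indexed by $\Delta$. Apply Lemma 2.4 to $X$ and $c_n$, obtaining $\Delta'$.

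By (3.2), there is $w_n\in Y$ of norm $c_n^{-2}$ that vanishes on $\Delta'$, is annihilated by $g_0,\dots,g_{n-1}$, and satisfies (4). Lemma 2.4 gives $\operatorname{dist}(w_n,X)\ge c_n^{-3}$. By the Hahn–Banach theorem, there is $g\in X^\perp$ with $\|g\|\le c_n^{-2}$ and $g(w_n)\ge c_n^{-5}$. Replacing $g$ by $g1_{\Gamma_0}$ preserves these properties, so we may assume $g\in\overline V$.

Since $X^\perp$ is closed and has finite codimension, $V\cap X^\perp$ is dense in $\overline V\cap X^\perp$. Hence there is $g_n\in V\cap X^\perp$ with
$$\|g_n\|\le c_n^{-2},\qquad g_n(w_n)\ge c_n^{-8}\ge1-2^{-n}.$$
Choose $C_n\ge C_{n-1}$ so that (3) holds.

**Step 4: verification.** Repeated use of Lemma 2.4 gives
$$\Big\|\sum_{n=0}^Nh_nw_n\Big\|^p\le\sum_{n=0}^N\Big(\prod_{m\ge n}c_m\Big)^p\|w_n\|^p|h_n|^p\le\sum_{n=0}^N|h_n|^p.$$
Each $g_n$ vanishes on the corresponding set $\Delta$, so the same estimate holds for the $g_n$ with exponent $p'$. By duality, (1) follows.

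By construction, $g_m(w_n)=0$ for $m\ne n$. It remains to check that $\lambda_0>0$. Applying (3) to $d=\varepsilon_1w_0-w_1$ gives $0<\lambda_1\le C_1\varepsilon_1\lambda_0$. □

**Theorem 3.4.** *Let $E=\ell^p(\Gamma)$, $1<p<\infty$, and suppose that $P$ is not normal. There is a monotone mapping $T:E\to E$, nonexpansive on all pairs of points, with $F(T)=\{0\}$ and the following property.*

*For each $q\ge1$ there is a point $x_1\le Tx_1\le0$ such that every iteration $x_{n+1}=A_nx_n$ with $A_n\in\mathcal M_q$ satisfies*
$$\|x_n\|\ge\tfrac12\qquad(n\ge1).$$
*If $\sum_nm(A_n)=\infty$, then also $x_n\rightharpoonup0$.*

*Proof.* Put $T=WSG$. This mapping is nonexpansive and $T0=0$. If $Tx=x$, then $h=Gx$ satisfies $h_n=\lambda_n(Sh)_n$. This forces $h_0=0$ and, by induction, $h_n=0$ for all $n$. Hence $x=WSh=0$.

**Step 1: $T$ is monotone.** Let $d=y-x\in P$. By (3.1) and Lemma 3.3(3),
$$Ty-Tx=\tfrac12g_0(d)w_0+\sum_{n\ge1}b_nw_n,\qquad |b_n|\le C_{n-1}g_0(d).$$
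Lemma 3.3(4) and the closedness of $P$ give
$$Ty-Tx\ge g_0(d)\Big(\frac12-\sum_{n\ge1}2^{-n-1}\Big)w_0=0.$$

**Step 2: the initial point.** Put $z_k=Wh^k$ for $k\ge2$. Since $h^k$ is supported on $\{n\ge k\}$, we have $\|GWh^k-h^k\|\le2^{-k}$. In particular, $\|Tz_k-z_{k+1}\|\le2^{-k}$. Together with Lemma 3.2, this yields
$$\|z_k\|\ge1-2^{-k},\qquad \|T^iz_k-z_{k+i}\|\le2^{1-k},\qquad \|Tz_k-z_k\|\le\frac{B+1}{k}. \tag{3.3}$$

Both $z_k$ and $Tz_k$ are images under $W$ of vectors of norm at most $1$ supported on $\{n\ge k\}$. By Lemma 3.3(4), they lie between $-2^{-k}w_0$ and $2^{-k}w_0$. For an integer $k$ to be chosen below, set
$$x_1=z_k-2^{2-k}w_0.$$
Then $x_1\le0$, so $Tx_1\le0$. Moreover,
$$Tx_1-x_1=Tz_k-z_k+(4-2\lambda_0)2^{-k}w_0\ge0.$$

**Step 3: the lower bound.** Put $k_j=2^jk$ for $j\ge0$. Divide the steps $A_n$ into consecutive blocks, ending block $j$ as soon as the sum of its means reaches $k_j$. If this never happens, that block contains all remaining steps.

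Let $A$ be the composition of an initial part of block $j$, and let $M$ be the sum of its means. Then $M<k_j+q$. For $i=\min\{\lfloor M\rfloor,k_j\}$, Lemma 2.5 and (3.3) give
$$\|Az_{k_j}-z_{k_j+i}\|\le\frac{B+1}{k_j}\Big(q+\sqrt{q(k_j+q)}\Big)+2^{1-k_j}\le\frac{B'}{\sqrt{k_j}},$$
where $B'$ depends only on $p$ and $q$. For a completed block, $k_j+i=k_{j+1}$.

All steps are nonexpansive, so the errors of successive blocks at most add. Thus each $x_n$ lies within
$$2^{2-k}+\frac{B'}{\sqrt k}\sum_{j\ge0}2^{-j/2}$$
of some $z_l$ with $l\ge k$. Choose $k\ge2$ so that this quantity is at most $1/4$. Then (3.3) gives $\|x_n\|\ge1/2$.

**Step 4: weak convergence.** We have $g_0(Tx)=(\lambda_0/2)g_0(x)$. If $\xi$ has the law of $A_n$, then $\mathbb P(\xi\ge1)\ge m(A_n)/q$, and so
$$|g_0(x_{n+1})|=\mathbb E\big[(\lambda_0/2)^\xi\big]\,|g_0(x_n)|\le\Big(1-\frac{m(A_n)}{2q}\Big)|g_0(x_n)|.$$
Suppose that $\sum_nm(A_n)=\infty$. Then $g_0(x_n)\to0$. Since $x_n\le0$, Lemma 3.3(3) shows that every coordinate of $Gx_n$ tends to $0$. Also $\|x_n\|\le\|x_1\|$, so $Gx_n\rightharpoonup0$. Finally, $x_n$ lies in the range of $W$, and hence $x_n=W(GW)^{-1}Gx_n\rightharpoonup0$. □

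We can now prove the characterization.

**Theorem 3.5.** *Suppose that either $E$ is a Hilbert space and $0\le\alpha<1$, or $E=\ell^p(\Gamma)$ with $1<p<\infty$ and $\alpha=0$. The following are equivalent.*

1. *$P$ is normal.*
2. *$(E,P)$ has property $S(\alpha,\alpha)$.*
3. *There is a sequence $\{s_n\}\subset[0,1]$ for which (1.2) converges strongly whenever $T:E\to E$ is monotone, satisfies (1.1) with $\beta=\alpha$ for all pairs $x,y$, and $x_1\le Tx_1$ with $F_\ge(T)\ne\emptyset$.*

*Proof.* Theorem 3.1 gives (1)⇒(2). For (2)⇒(3), take $s_n=1/2$.

Suppose that $P$ is not normal. Every Hilbert space is isometric to some $\ell^2(\Gamma)$, so Theorem 3.4 applies in both cases. Take $T$ and $x_1$ from that theorem with $q=2$, and put
$$T_\alpha=\alpha I+(1-\alpha)T.$$
This mapping is monotone, fixes $0$, and satisfies $x_1\le T_\alpha x_1\le0$.

For $\alpha=0$, inequality (1.1) is the nonexpansiveness of $T$. In the Hilbert case, write $d=y-x$, $u=T_\alpha x-x$ and $v=T_\alpha y-y$. Then (1.1) for $T_\alpha$, with $\beta=\alpha$, is equivalent to
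$$2(1-\alpha)\langle d,v-u\rangle+\|v-u\|^2\le\alpha(\|u\|^2+\|v\|^2).$$
The left side equals $(1-\alpha)^2(\|Tx-Ty\|^2-\|d\|^2)\le0$, so this holds for all pairs.

For any $\{s_n\}\subset[0,1]$, the $n$th step of (1.2) for $T_\alpha$ belongs to the class $\mathcal M_2$ built from $T$. Its mean is $(1-\alpha)(1+s_n)$. By Theorem 3.4, the iterates converge weakly to $0$ and have norm at least $1/2$. Thus (3) fails. □

Since $T_\alpha$ preserves every ball centered at $0$, the counterexample also exists on a bounded closed convex set.

### 3.3. The case $\alpha\ne\beta$

We show that the equality $\alpha=\beta$ in Theorem 3.5 is essential. For inequalities of the type (1.1) imposed on all pairs, Kawasaki [9] proved strong convergence of orbits under conditions on the coefficients. Here we use the order to construct resolvents.

**Theorem 3.6.** *Let $E$ be a Hilbert space, let $T:K\to K$ be monotone $(\alpha,\beta)$-nonexpansive, and assume (2.1). Then (1.2) converges strongly to a fixed point in each of the following cases:*

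1. *$\alpha>\beta$;*
2. *$\alpha<\beta$, and there are $\tau_n>0$ with $\sum_n\tau_n<\infty$ and $Tx_n-x_n\le\tau_n(x_n-x_1)$ for all large $n$.*

*Proof.* Put $U=T-I$, $a=1-\alpha$, $b=1-\beta$ and $r_n=\|Ux_n\|$. Fix $x^*\in F_\ge(T)$ and let $R=\|x_1-x^*\|$. By Lemma 2.2, the weakly compact convex set
$$D=\{z\in K:x_1\le z\le x^*,\ \|z-x^*\|\le R\}$$
is invariant under $T$ and contains the iterates. Moreover,
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-s_n(1-s_n)r_n^2,$$
so $r_n\to0$. By Lemma 2.2, it suffices to find a strongly convergent subsequence of $\{x_n\}$.

For $x\le y$, expanding (1.1) gives
$$2\langle y-x,bUy-aUx\rangle+a\|Ux\|^2+b\|Uy\|^2\le2\langle Ux,Uy\rangle. \tag{3.4}$$
It follows that
$$b\big(\|Ty-x\|^2-\|y-x\|^2\big)\le2\langle Ux,\,Ty-x-\alpha(y-x)\rangle,$$
and hence
$$\|Ty-x\|\le\|y-x\|+\tfrac2b\|Ux\|. \tag{3.5}$$

For $w\in D$ and $\Lambda>0$, the mapping $\Phi_wz=(w+\Lambda Tz)/(1+\Lambda)$ is a monotone self-mapping of $D$. Its fixed points are the solutions of $y-w=\Lambda Uy$.

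**Case (1).** Here $a<b$. Choose $\Lambda$ with $\theta=(a+1/\Lambda)/b<1$, and let $x\in D$ satisfy $Ux\ge0$. Lemma 2.3, applied to $\Phi_x$, gives $y\ge x$ with $y-x=\Lambda Uy$. Then $Uy\ge0$, and (3.4) yields $\|Uy\|\le\theta\|Ux\|$.

Repeating this construction from $x_n$ gives an increasing sequence of length at most $\Lambda r_n/(1-\theta)$ whose residuals tend to $0$. By Lemma 2.2(3), its limit $z$ is a fixed point above $x_n$. Thus $\|x_k-z\|\le\Lambda r_n/(1-\theta)$ for all $k\ge n$, and $\{x_n\}$ is Cauchy.

**Case (2).** Here $b<a$. Choose $\Lambda$ and $\theta$ with $(b+1/\Lambda)/a<\theta<1$. Below, $M_1,M_2,M_3$ are positive constants independent of $x$, $\tau$ and $n$.

Suppose that $x\in D$, $0<\tau\le1/\Lambda$ and $Ux\le\tau(x-x_1)$. Put $\xi=\tau(x-x_1)$ and $w=x-\Lambda\xi\in D$. Then $\Phi_wx\le x$, so Lemma 2.3 gives $y\le x$ with $y-w=\Lambda Uy$. The point $y$ satisfies the same hypothesis as $x$, because
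$$\Lambda Uy=(1-\Lambda\tau)(y-x)+\Lambda\tau(y-x_1)\le\Lambda\tau(y-x_1).$$

Since $x-y=\Lambda(\xi-Uy)$, inequality (3.4) for the pair $y\le x$ gives
$$a\|Uy\|^2\le(b+1/\Lambda)\|Uy\|\|Ux\|+2R\tau\big(a\|Uy\|+b\|Ux\|\big).$$
If $\|Uy\|>\theta\|Ux\|$, we substitute $\|Ux\|<\|Uy\|/\theta$ on the right and absorb the first term. In all cases,
$$\|Uy\|\le\max\{\theta\|Ux\|,M_1\tau\}.$$
When $\|Ux\|>M_1\tau$, we also have $\|x-y\|\le\Lambda(1+2R/M_1)\|Ux\|$.

For large $n$, start at $x_n$ with $\tau=\tau_n$, and repeat the construction until the residual is at most $M_1\tau_n$. Summing a geometric series, we obtain $z\in D$ with
$$z\le x_n,\qquad \|Uz\|\le M_1\tau_n,\qquad \|z-x_n\|\le M_2r_n.$$

Put $\varepsilon=2M_1\tau_n/b$ and $\rho_k=\|x_k-z\|$. Choose $\sigma>0$ with $s_k(1-s_k)\ge\sigma$ for all large $k$. For $k\ge n$, inequality (3.5) gives
$$\|y_k-z\|^2\le(\rho_k+\varepsilon)^2-\sigma r_k^2,\qquad \rho_{k+1}\le\|y_k-z\|+\varepsilon.$$
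Consequently $(\rho_{k+1}+t)^2\le(\rho_k+2\varepsilon+t)^2-\sigma r_k^2$ for every $t\ge0$. Taking $t=2(n+L-k)\varepsilon$ and summing, we get
$$\sigma\sum_{k=n}^{n+L}r_k^2\le\big(M_2r_n+2(L+1)\varepsilon\big)^2.$$

Fix an integer $L\ge4M_2^2/\sigma$. Then some $n'\in\{n+1,\dots,n+L\}$ satisfies
$$r_{n'}\le\tfrac12r_n+M_3\tau_n,\qquad \|x_{n'}-x_n\|\le2\rho_n+2L\varepsilon\le M_3(r_n+\tau_n).$$
Iterating $n\mapsto n'$ gives a subsequence along which the residuals are summable. This subsequence has finite length, so it converges strongly. □

**Example 3.7.** Let $E=\mathbb R\oplus_2\ell^2$, let $Jh=(2^{-n}h_n)_n$, and put
$$P=\{(t,h):\|Jh\|\le t\}.$$
*For $\alpha,\beta\in[0,1)$, the pair $(E,P)$ has property $S(\alpha,\beta)$ if and only if $\alpha\ne\beta$.*

Indeed, the coordinate vectors $e_n$ satisfy $0\le(2^{-n},e_n)\le(2^{1-n},0)$. Hence $P$ is not normal, and $S(\alpha,\alpha)$ fails by Theorem 3.5. The case $\alpha>\beta$ is Theorem 3.6(1).

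Let $\alpha<\beta$ and assume (2.1). Write $x_n-x_1=(t_n,v_n)$ and $e=(1,0)$. The sequence $\{t_n\}$ is increasing and bounded.

Suppose first that $c=t_m-\|Jv_m\|>0$ for some $m$. Then $x_n-x_1\ge ce$ for $n\ge m$, so
$$Tx_n-x_n\le x_{n+1}-x_n\le2(t_{n+1}-t_n)e\le\frac2c(t_{n+1}-t_n)(x_n-x_1).$$
Theorem 3.6(2) applies with $\tau_n=2(t_{n+1}-t_n)/c+2^{-n}$.

Otherwise $t_n=\|Jv_n\|$ for all $n$. For $m<n$, equality then holds throughout
$$t_n\le\|Jv_m\|+\|J(v_n-v_m)\|\le t_m+(t_n-t_m).$$
By strict convexity and the injectivity of $J$, all $x_n$ lie on one ray from $x_1$. The bounded increasing sequence therefore converges strongly. As in the proof of Theorem 3.6, its residuals tend to $0$, so the limit is a fixed point.

## 4. Conclusion

For monotone $\alpha$-nonexpansive mappings in Hilbert spaces, $0\le\alpha<1$, compactness can be removed from the strong convergence theorem for the normal S-iteration exactly when the cone is normal. The same is true for monotone nonexpansive mappings in $\ell^p(\Gamma)$, $1<p<\infty$. For a non-normal cone in these spaces, no choice of control sequence restores strong convergence.

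In Hilbert spaces under (2.1), no condition on the cone is needed when $\alpha>\beta$, and normality is not necessary when $\alpha<\beta$. We have not determined whether $S(\alpha,\beta)$ holds for every cone when $\alpha<\beta$, or whether normality is necessary for $S(0,0)$ in every uniformly convex space.
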